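# A min{ψ, d} Law for the Convex Combination ADMM in Random Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved ADMM of Yan, Zhang and Li completes a low-rank matrix with the help of a convex combination with parameter ψ. We ask how many iterations this combination saves, and let ψ grow to ∞, where it disappears. Consider d × d matrices with Gaussian factors, fixed rank and fixed sampling ratio p, and run the method from zero without its optional proximal matrix. For sufficiently small step sizes τ, β of suitable ratio, independent of d and ψ after normalization, the number of iterations needed for a fixed accuracy has exact order min{ψ, d}. This holds simultaneously for 3/2 ≤ ψ ≤ ∞, with probability arbitrarily close to one for large d. For all fixed step sizes with βτp < 4, we also find the leading constants in the linearized rate as ψ, d → ∞. The level of saturation is set by the irregularity of the sample. For rank-one sign matrices on dense expander graphs, d is replaced by the inverse variance of the normalized degrees.

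**Keywords:** matrix completion, alternating direction method of multipliers, convex combination, iteration complexity

## 1. Introduction

Matrix completion asks for a low-rank matrix $M$, given its entries on an index set $\Omega$. The standard convex model [4] is

$$\min\ \|X\|_*\quad\text{s.t.}\quad PX=PM, \tag{1}$$

where $P$ sets the entries outside $\Omega$ to zero. Methods for (1) include singular value thresholding [3] and the alternating direction method of multipliers (ADMM) [7].

Yan, Zhang and Li [16] proposed an improved ADMM (IADMM), whose thresholding step is centered at the running average

$$Z_n=(1-\psi^{-1})X_{n-1}+\psi^{-1}Z_{n-1}.$$

They give a convergence theorem for $1<\psi\le(1+\sqrt5)/2$, and attribute the speed they observe on random matrices to this convex combination. The device comes from Malitsky [13]. It was brought to primal-dual methods in [5] and to ADMM in [8], and the range of $\psi$ for the former was widened to $(1,1+\sqrt3)$ in [6].

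How many iterations does the convex combination save on matrix completion? Taking $\psi=\infty$ removes it and leaves the Arrow–Hurwicz method [1]. That method converges under strong convexity [11], but can fail without it [10]. In matrix games its averages converge at rate $O(1/n)$, while its last iterate need not converge [14]. Local linear convergence of standard primal-dual methods and ADMM on conic programs is studied in [9].

The closest work is that of Wang and Chizat [15]. For smooth games, they show that curvature in a few directions generically gives local convergence, and they expand the rate when the curvature is small. None of these results gives the dependence on the size of $M$, or a global bound that is uniform in $\psi$.

This paper determines both, for normalized Gaussian $d\times d$ matrices of fixed rank $r$ and fixed sampling ratio $p$. With small step sizes of suitable ratio and the zero starting point, the number $\mathrm{It}(\varepsilon)$ of iterations after which the relative error stays at most $\varepsilon\le1/4$ satisfies

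$$c\min\{\psi,d\}\le \mathrm{It}(\varepsilon)\le C\varepsilon^{-1}\min\{\psi,d\},\qquad 3/2\le\psi\le\infty,$$

with probability close to one (Theorem 5.1). Thus, at these step sizes, the golden ratio combination saves a factor of exact order $d$. For any fixed step sizes with $\beta\tau p<4$, the contraction factor $\varrho$ of the linearized iteration at the least-norm multiplier satisfies

$$1-\varrho\sim\frac{\beta\tau p}{2\psi}+\frac{\beta(1-p)(r+2)}{d}\qquad(\psi,d\to\infty)$$

in probability (Theorem 5.2).

The reason is that the nuclear norm is flat along $M$, so the iterates oscillate in that direction. The convex combination damps this oscillation directly. Otherwise it is damped only by leaking into curved directions, through the irregularity of $\Omega$. Theorems 4.1 and 4.2 prove this for deterministic instances. The transfer of damping through a coupling is the idea of hypocoercivity, as in [15]. Our energy estimate uses a frequency multiplier, in the spirit of [12, 17].

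## 2. Preliminaries

**Notation.** We write $|X|$ for the Frobenius norm, $\|X\|$ for the spectral or operator norm, and $\|x\|_2^2=\sum_n|x_n|^2$ for a sequence. The operator $D_\tau$ soft-thresholds singular values at $\tau$. It is nonexpansive, and $D_\tau(X+\tau S)=X$ exactly when $S\in\partial\|X\|_*$. Let $M=U\Sigma V^{\rm T}\neq0$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r$, and let $Q=UV^{\rm T}$.

**Definition 2.1.** The tangent space, its flat part and its curved part are

$$\mathcal T=\{UA^{\rm T}+BV^{\rm T}\},\qquad \mathcal F=\{UKV^{\rm T}:K=K^{\rm T}\},\qquad \mathcal N=\mathcal T\cap\mathcal F^\perp .$$

Orthogonal projections are denoted by $P_{\mathcal T}$ and so on, and $\mathcal A$ is the restriction of $P_{\mathcal T}P$ to $\mathcal T$.

**Definition 2.2.** A matrix $\tilde S$ has *margin* $\gamma\in(0,1]$ if $P_{\mathcal T}\tilde S=Q$ and $\|P_{\mathcal T^\perp}\tilde S\|\le1-\gamma$. It is a *certificate* if, in addition, $P\tilde S=\tilde S$.

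We use the standard conditions for exact recovery [4], for a number $p\in(0,1]$:

- **(A1)** $\mathcal A\succeq (p/2)I$.
- **(A2)** There is a certificate $\bar S$ with margin $1/2$.

**Definition 2.3.** The *irregularities* $\nu_\pm\geq 0$ of the sample are given by

$$\nu_-=\min_{A\in\mathcal F,\,|A|=1}|P_{\mathcal N}PA|,\qquad \nu_+^2=\frac{|P_{\mathcal N}PM|^2}{|M|^2}+\frac{|P_{\mathcal F}(P-p)M|}{|M|}.$$

We put $N_{\rm up}=\min\{\psi,\nu_-^{-2}\}$ and $N_{\rm low}=\min\{\psi,\nu_+^{-2}\}$. Note that $\nu_-\le1$.

**Lemma 2.1.** Assume (A1).

(a) If $PY=Y$, then $Y'=Y+P\mathcal A^{-1}(Q-P_{\mathcal T}Y)$ satisfies $PY'=Y'$, $P_{\mathcal T}Y'=Q$ and $|Y'-Y|\le\sqrt{2/p}\,|Q-P_{\mathcal T}Y|$.

(b) Consider a sequence of instances with $r$ fixed, $p$ bounded below and $\|(P-p)Q\|\to0$. Then $\bar S=P\mathcal A^{-1}Q$ satisfies $\|P_{\mathcal T^\perp}\bar S\|\to0$ and $|\bar S|^2=r/p+o(1)$.

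**Proof.** Part (a) follows from $|P\mathcal A^{-1}B|^2=\langle B,\mathcal A^{-1}B\rangle$ for $B\in\mathcal T$. For (b), apply (a) to $Y=PQ/p$, for which $Y'=\bar S$. We have $\|Y-Q\|\to0$, hence $|Y'-Y|\to0$, because $|P_{\mathcal T}E|\le\sqrt{2r}\|E\|$. Finally, $|PQ|^2=\langle Q,PQ\rangle=pr+o(1)$. ∎

The growth bounds in (2) below are of a familiar type [18]. The point of the lemma is (3), in which $S$ need not be a subgradient at $X$.

**Lemma 2.2.** Let $\tilde S$ have margin $\gamma$, and put $\alpha(S)=\|M\|_*-\langle S,M\rangle$ and $G(X)=\|X\|_*-\langle\tilde S,X\rangle$. Every $X$ has an associated number $b(X)$ and matrix $X^\circ$, independent of $\tilde S$, such that for $\|S\|\le1$ and $t\ge0$,

$$\begin{gathered}\gamma b(X)\le G(X)\le2b(X),\qquad \|X^\circ\|_*\le b(X),\\ |P_{\mathcal F^\perp}X|^2\le4\|X\|\,b(X),\qquad |P_{\mathcal T}(S-Q)|^2\le4\alpha(S)/\sigma_r,\end{gathered}\tag{2}$$

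$$|\langle S-\tilde S,X-tM\rangle|\le\Big(t+\frac{2\|X\|}{\sigma_r}\Big)\alpha(S)+3G(X)-2\langle S-\tilde S,X^\circ\rangle. \tag{3}$$

If $S\in\partial\|X\|_*$, then $\langle S-\tilde S,X-tM\rangle=t\alpha(S)+G(X)$.

**Proof.** Define the positive semidefinite matrices

$$\Xi=\begin{pmatrix}(XX^{\rm T})^{1/2}&X\\X^{\rm T}&(X^{\rm T}X)^{1/2}\end{pmatrix},\quad \Gamma_S=\frac12\begin{pmatrix}I&-S\\-S^{\rm T}&I\end{pmatrix},\quad \Pi=\frac12\binom UV\binom UV^{\rm T}.$$

Here $\Pi$ is a projector, $\|\Xi\|=2\|X\|$, and $\operatorname{tr}(\Gamma_S\Xi)=\|X\|_*-\langle S,X\rangle$. Let $\Pi'=I-\Pi$ and $\Xi^\circ=\Pi'\Xi\Pi'$. Let $b(X)=\frac12\operatorname{tr}\Xi^\circ$, and let $X^\circ$ be the upper right block of $\Xi^\circ$.

The first bound in (2) follows from $\frac\gamma2\Pi'\preceq\Gamma_{\tilde S}\preceq\Pi'$. The second holds because $b(X)-\langle S,X^\circ\rangle=\operatorname{tr}(\Gamma_S\Xi^\circ)\ge0$ whenever $\|S\|\le1$. The upper right block of $\Pi\Xi\Pi$ lies in $\mathcal F$, so

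$$|P_{\mathcal F^\perp}X|^2\le\tfrac12|\Xi-\Pi\Xi\Pi|^2\le|\Pi'\Xi|^2\le4\|X\|\,b(X).$$

Next, $\alpha(S)\ge\sigma_r(r-\langle S,Q\rangle)$, and both $|SV-U|^2$ and $|S^{\rm T}U-V|^2$ are at most $2(r-\langle S,Q\rangle)$. This proves the last bound in (2).

Direct expansion gives

$$\langle S-\tilde S,X-tM\rangle=t\alpha(S)+G(X)-\operatorname{tr}(\Gamma_S\Xi).$$

The trace is nonnegative, and vanishes if $S\in\partial\|X\|_*$. Since $\Xi\preceq2\Pi\Xi\Pi+2\Xi^\circ$ and $\operatorname{tr}(\Gamma_S\Pi)=\frac12(r-\langle S,Q\rangle)$,

$$\operatorname{tr}(\Gamma_S\Xi)\le2\|X\|\alpha(S)/\sigma_r+2G(X)-2\langle S-\tilde S,X^\circ\rangle .$$

This proves (3). ∎

## 3. Algorithm

We set the optional proximal matrix of [16] to zero, as in its experiments. The multiplier then vanishes outside $\Omega$, and the auxiliary block can be eliminated.

---

**Algorithm 1.** IADMM for matrix completion

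Choose $\tau,\beta>0$ and $\psi\in[3/2,\infty]$. Put $s=1/\psi$ and $a=1-s\in[1/3,1]$. Choose $Z_1=X_0$ and $Y_0=PY_0$. For $n\ge1$, compute

$$X_n=D_\tau(Z_n-\tau Y_{n-1}),\qquad Y_n=Y_{n-1}+\beta P(X_n-M),\qquad Z_{n+1}=Z_n+a(X_n-Z_n).$$

---

The *zero start* is $X_0=Y_0=0$. We write $S_n=(Z_n-X_n)/\tau-Y_{n-1}$, which belongs to $\partial\|X_n\|_*$.

**Remark 3.1.** An oscillating iterate can pass close to $M$ long before it settles. We therefore count iterations by

$$\mathrm{It}(\varepsilon)=\sup\{n\ge1:\ |X_n-M|>\varepsilon|M|\}.$$

**Remark 3.2.** Put $h=\sqrt{\beta\tau}$ and $\rho=\sqrt{\tau/\beta}$. Dividing $X_n$, $Z_n$ and $M$ by $\rho$ turns both step sizes into $h$. All proofs in Section 4 use this normalization.

## 4. Convergence analysis

Throughout this section (A1) and (A2) hold, and $\Lambda\ge1$ is an upper bound for

$$1/p,\quad \rho/\sigma_r,\quad |M|/\rho,\quad |\bar S|,\quad |X_0|/\rho,\quad |Y_0|.$$

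Constants $C$ depend only on $\Lambda$, and constants $C_h$ only on $\Lambda$ and $h$. "Small $h$" means $h\le h_0(\Lambda)\le1/100$. None of these depends on $\psi$, on $\nu_\pm$ or on the dimensions.

We begin with the energy estimate on which both bounds rest. Let $w_j=h^2(1+h|j|)^{-2}$, so that $\sum_{j\in\mathbb Z}w_j\le3h$.

**Lemma 4.1.** Let $h\le1/16$. Suppose that $Py_0=y_0$ and, for $1\le n\le N$,

$$e_n:=x_n-z_n=-h(y_{n-1}+g_n),\qquad z_{n+1}=z_n+ae_n,\qquad y_n=y_{n-1}+hPx_n. \tag{4}$$

Put $H_n=|z_{n+1}|^2/a+|y_n|^2$ and $H^*=\max_{0\le n\le N}H_n$. Then, with an absolute constant $C$,

$$H_N+\sum_{n=1}^N\Big(2h\langle g_n,x_n\rangle+\frac s4|e_n|^2\Big)\le H_0+ChH^*+Ch\sum_{n,m=1}^Nw_{n-m}|\langle g_n,x_m\rangle|. \tag{5}$$

**Proof.** Expanding the squares gives

$$H_n-H_{n-1}=-2h\langle g_n,x_n\rangle-(1+s)|e_n|^2+h^2|Px_n|^2. \tag{6}$$

We must bound the sum of the last term. Set $x_0=z_1$, $e_0=0$ and $y_{-1}=y_0-hPx_0$. By (4), all of $x_n,z_n,y_n,e_n,hg_n$ have norm at most $C\sqrt{H^*}$, and

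$$x_n-x_{n-1}=e_n-se_{n-1}. \tag{7}$$

*Step 1: a low-pass filter.* Let $\mathsf D$ be the $N\times(N+1)$ matrix acting on the time index by $(\mathsf Dx)_n=x_n-x_{n-1}$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,4]$ and $0$ on $[16,\infty)$. Define

$$\mathsf B=\chi(\mathsf D^{\rm T}\mathsf D/h^2),\qquad \mathsf C=\chi(\mathsf D\mathsf D^{\rm T}/h^2),\qquad v=\mathsf Bx .$$

Then $\mathsf{DB}=\mathsf{CD}$. We claim that

$$|v_n|\le C\sqrt{H^*},\qquad |(\mathsf{DB})_{nm}|\le Cw_{n-m}. \tag{8}$$

Extend $x$ to $\mathbb Z$ by $x_{-1-n}=x_n$, with period $2(N+1)$. Then $\mathsf B$ acts as convolution with the Fourier coefficients $c_j$ of $\chi(4h^{-2}\sin^2(\theta/2))$. On $[-\pi,\pi]$ this function is supported in $|\theta|\le2\pi h$, and its $k$th derivative is $O(h^{-k})$. Integration by parts gives

$$|c_j|\le Ch(1+h|j|)^{-3},\qquad |c_j-c_{j-1}|\le Ch^2(1+h|j|)^{-3}.$$

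The first bound in (8) follows. If $N+1\le1/(2h)$, then $\mathsf D\mathsf D^{\rm T}\succeq4(N+1)^{-2}I\succeq16h^2I$, so $\mathsf{DB}=0$. Otherwise, $(\mathsf{DB})_{nm}$ is the sum of $c_{n-m'}-c_{n-1-m'}$ over the copies $m'$ of $m$. These copies form two arithmetic progressions with spacing greater than $1/h$, and each has $|n-m'|\ge|n-m|$. Summing proves (8).

*Step 2: high frequencies.* The operators $P$ and $I-\mathsf B$ commute and are positive semidefinite. Using the plateau of $\chi$ and then (7),

$$\begin{aligned}h^2\sum_{n=0}^N\langle Px_n,x_n-v_n\rangle&\le h^2\langle x,(I-\mathsf B)x\rangle\le\tfrac14\langle\mathsf Dx,(I-\mathsf C)\mathsf Dx\rangle\\&\le\tfrac12\langle e,(I-\mathsf C)e\rangle+\tfrac{s^2}2\|e\|_2^2 .\end{aligned}$$

*Step 3: low frequencies.* Since $hPx_n=y_n-y_{n-1}$, summation by parts and (4) give

$$h^2\sum_{n=0}^N\langle Px_n,v_n\rangle=h\langle y_N,v_N\rangle-h\langle y_{-1},v_0\rangle+h\langle g,\mathsf{DB}x\rangle+\langle e,\mathsf{CD}x\rangle .$$

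By (8), the first two terms and the contribution of $x_0$ to the third are at most $ChH^*$. The rest of the third term is bounded by the last term of (5).

Let $\mathsf J$ be the shift $(\mathsf Je)_n=e_{n-1}$. Then $(I-\mathsf J)(I-\mathsf J)^{\rm T}\preceq\mathsf D\mathsf D^{\rm T}$, so $\|(I-\mathsf J)^{\rm T}\mathsf C\|\le4h$. By (7),

$$\langle e,\mathsf{CD}x\rangle=(1-s)\langle e,\mathsf Ce\rangle+s\langle\mathsf Ce,(I-\mathsf J)e\rangle\le\langle e,\mathsf Ce\rangle+4hs\|e\|_2^2 .$$

The terms in $e$ from Steps 2 and 3 total at most $(1+3s/4)\|e\|_2^2$. Summing (6) now gives (5). ∎

Next we measure the state of the algorithm, in the normalization of Remark 3.2, by

$$\eta_n=|Z_n-M|+\big(1+\sqrt{2/p}\big)\big(|X_n-Z_n|/h+|P_{\mathcal T}(S_n-Q)|\big).$$

**Lemma 4.2.** Let $h$ be small, and let $\tilde S$ be a certificate with margin $\gamma$. Start Algorithm 1 from any point with

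$$H_0:=|Z_1-M|^2/a+|Y_0+\tilde S|^2\le(26\Lambda\gamma)^2 .$$

Then $|Y_n+\tilde S|^2\le2H_0$ and $|X_n-M|^2\le CH_0$ for all $n$. Moreover,

$$\sum_{n\ge1}\eta_n^2\le C_hN_{\rm up}H_0/\gamma. \tag{9}$$

**Proof.** The differences $x_n=X_n-M$, $z_n=Z_n-M$, $y_n=Y_n+\tilde S$ and $g_n=S_n-\tilde S$ satisfy (4). By Lemma 2.2,

$$\delta_n:=\langle g_n,x_n\rangle=\alpha(S_n)+G(X_n)\geq 0.$$

Suppose that $H_n\le2H_0$ for $n<N$. Nonexpansiveness gives $|x_n|\le|z_n-hy_{n-1}|\le C\sqrt{H_0}$ for $n\le N$. Hence $H^*\le CH_0$ and $\|X_n\|\le C$.

We have $g_n=-y_{n-1}-(z_{n+1}-z_n)/(ah)$, and the sequence $w$ has maximum $h^2$ and total variation $2h^2$. Summation by parts therefore yields

$$\Big|\sum_{n=1}^Nw_{n-m}g_n\Big|\le Ch\sqrt{H^*}\le Ch\gamma .$$

Apply (3) with $t=1$, sum over $n$ first, and use $\gamma\|X_m^\circ\|_*\le G(X_m)$. This gives

$$\sum_{n,m=1}^Nw_{n-m}|\langle g_n,x_m\rangle|\le Ch\sum_{n=1}^N\delta_n .$$

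For small $h$, inequality (5) becomes

$$H_N+h\sum_{n=1}^N\delta_n+\frac s4\sum_{n=1}^N|e_n|^2\le2H_0. \tag{10}$$

By induction (10) holds for all $N$, which proves the first two assertions.

Put $E=H_0/\gamma$. By (2) and (10),

$$\|P_{\mathcal T}g\|_2^2+\|P_{\mathcal F^\perp}x\|_2^2\le C_hE,\qquad s\|e\|_2^2\le8E. \tag{11}$$

Also, (4) implies

$$h^2Px_n=e_n-e_{n+1}+h(g_n-g_{n+1}). \tag{12}$$

We project (12) in two ways. By (A1),

$$\tfrac p2|P_{\mathcal T}x_n|\le|P_{\mathcal T}Px_n|+|P_{\mathcal F^\perp}x_n| .$$

If $\psi<\infty$, projecting (12) onto $\mathcal T$ and using (11) gives $\|x\|_2^2\le C_h\psi E$.

On the other hand, Definition 2.3 gives

$$\nu_-|P_{\mathcal F}x_n|\le|P_{\mathcal N}Px_n|+|P_{\mathcal F^\perp}x_n| .$$

By (7) and $s\le2/3$, every orthogonal projector $R$ satisfies $\|Re\|_2\le6\|Rx\|_2+3|z_1|$. In particular $\|P_{\mathcal N}e\|_2^2\le C_hE$. If $\nu_->0$, projecting (12) onto $\mathcal N$ gives $\|x\|_2^2\le C_h\nu_-^{-2}E$.

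Thus $\|x\|_2^2\le C_hN_{\rm up}E$. Taking $R=I$, the same bound holds for $e$, and hence for $z=x-e$. Together with (11), this proves (9). ∎

We can now prove the upper bound.

**Theorem 4.1.** Assume (A1) and (A2), and let $\sqrt{\beta\tau}\le h_0(\Lambda)$. For every $\psi\in[3/2,\infty]$ and $n\ge1$,

$$\frac{|X_n-M|}{|M|}\le\frac{C_h\min\{\psi,\nu_-^{-2}\}}{n}.$$

**Proof.** We may assume $N_{\rm up}<\infty$. Apply Lemma 4.2 with $\tilde S=\bar S$, for which $H_0\le16\Lambda^2$. We obtain $|X_n-M|\le C$ and $|Y_n+\bar S|\le6\Lambda$ for all $n$. By (9), some $n_2\le C_hN_{\rm up}$ has $\eta_{n_2}\le1/4$.

Suppose that $\eta_n\le\eta\le1/4$. Apply Lemma 2.1(a) to $-Y_{n-1}=S_n+(X_n-Z_n)/h$. This gives $S'=PS'$ with

$$P_{\mathcal T}S'=Q,\qquad |S'+Y_{n-1}|\le\eta,\qquad |S'-S_n|\le\eta .$$

In particular $\|P_{\mathcal T^\perp}S'\|\le1+\eta$. Hence $\tilde S=(1-4\eta)S'+4\eta\bar S$ is a certificate with margin $\eta$, and $|\tilde S+Y_{n-1}|\le25\Lambda\eta$.

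So Lemma 4.2 applies to the iteration started from $(Z_n,Y_{n-1})$, with $\gamma=\eta$. It gives

$$\sup_{k\ge n}|X_k-M|\le C\eta,\qquad\sum_{k\ge n}\eta_k^2\le C_hN_{\rm up}\,\eta .$$

Consequently $\eta_k\le\eta/2$ for some $k\le n+C_hN_{\rm up}/\eta$.

Repeating this argument and summing a geometric series, we find for each $j\ge2$ an index $n_j\le C_hN_{\rm up}2^j$ such that $|X_k-M|\le C2^{-j}$ for all $k\ge n_j$. Since $|M|\ge1/\Lambda$, the theorem follows. ∎

For the lower bound we require the ratio of the step sizes to lie in a window:

- **(A3)** $\quad 6\|(P-p)M\|/\sqrt p\ \le\ \sqrt{\tau/\beta}\ \le\ |M|/(10|\bar S|)$.

**Theorem 4.2.** Assume (A1)–(A3), let $\sqrt{\beta\tau}\le h_0(\Lambda)$, and use the zero start. Put $L=\lceil6/\sqrt{\beta\tau p}\,\rceil$. For every $\psi\in[3/2,\infty]$, any $L$ consecutive integers in $[1,N_{\rm low}]$ include an $n$ with $|X_n-M|>|M|/4$. In particular,

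$$\mathrm{It}(1/4)\ge\frac{\min\{\psi,\nu_+^{-2}\}}{L+1}.$$

**Proof.** *Step 1: a scalar oscillation.* Let $\zeta_1=-4/5$, $\omega_0=0$, and

$$\xi_n=\zeta_n-hp\,\omega_{n-1},\qquad\omega_n=\omega_{n-1}+h\xi_n,\qquad\zeta_{n+1}=\zeta_n+a(\xi_n-\zeta_n).$$

Substitution shows that

$$\zeta_{n+1}^2-hp\,\zeta_{n+1}\omega_n+ap\,\omega_n^2=\tfrac{16}{25}(1-sh^2p)^n .$$

The mixed term is at most $h(\zeta_{n+1}^2+ap\,\omega_n^2)$ in absolute value. Since $h\le1/100$, we get

$$|\omega_n|\le1.5/\sqrt p,\qquad|\xi_n-\zeta_n|\le0.015,\qquad|\xi_n|\le0.82,$$

and also $\zeta_n^2+ap\,\omega_{n-1}^2\ge0.63$ for $n\le\psi$.

Suppose that $|\xi_n|\le0.6$ on a block of consecutive indices $n\le\psi$. On this block $|\zeta_n|\le0.615$ and $ap\,\omega_{n-1}^2\ge1/4$. As $\omega$ changes by at most $h$ per step, its sign is constant there. Hence $\zeta$ moves monotonically by at least $h\sqrt p/4$ per step, and the block has fewer than $L$ elements.

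It remains to prove that

$$|X_n-(1+\xi_n)M|\le|M|/3\qquad\text{for }1\le n\le N_{\rm low}. \tag{13}$$

*Step 2: comparison with the oscillation.* Put

$$t_n=1+\xi_n\in[1/6,2],\qquad F=P_{\mathcal T}(P-p)M,\qquad\tilde S_n=\bar S-\omega_{n-1}P_{\mathcal T^\perp}(P-p)M .$$

By (A3), each $\tilde S_n$ has margin $1/4$. The sequences

$$\begin{aligned}x_n&=X_n-t_nM,& z_n&=Z_n-(1+\zeta_n)M,\\ y_n&=Y_n+\bar S-\omega_nPM,\qquad& g_n&=S_n-\tilde S_n+\omega_{n-1}F\end{aligned}$$

satisfy (4). Since $z_1=-M/5$ and $y_0=\bar S$, (A3) gives $H_0\le|M|^2/(20a)$.

Let $N\le N_{\rm low}$, and suppose that $H_n\le|M|^2/(10a)$ for $n<N$. Because $t_nM=D_h(t_nM+h\tilde S_n)$, for $n\le N$ and small $h$ we have

$$|x_n|\le|z_n-hy_{n-1}-h\omega_{n-1}F|\le(10^{-1/2}+Ch)|M|\le|M|/3. \tag{14}$$

Thus $H^*\le C$ and $\|X_n\|\le C$.

Write $\alpha_n=\alpha(S_n)$ and $b_n=b(X_n)$. Splitting $F$ into its components in $\mathcal F$ and $\mathcal N$ and using (2),

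$$|\omega_{n-1}\langle F,x_m\rangle|\le C\nu_+^2+C\nu_+\sqrt{b_m}\le C\nu_+^2+b_m/8 .$$

Apply Lemma 2.2 with $\tilde S=\tilde S_n$ and $t=t_m$, noting that $\|S_n-\tilde S_n\|\le2$. We obtain

$$\langle g_n,x_n\rangle\ge\tfrac18(\alpha_n+b_n)-C\nu_+^2,\qquad|\langle g_n,x_m\rangle|\le C(\alpha_n+b_m+\nu_+^2).$$

For small $h$, the terms $\alpha_n$ and $b_m$ on the right of (5) are absorbed on the left. Since $N\nu_+^2\le1$,

$$H_N\le H_0+Ch+ChN\nu_+^2\le H_0+Ch\le|M|^2/(10a).$$

This closes the induction, and (14) gives (13).

By Step 1, every block of $L$ indices in $[1,N_{\rm low}]$ contains an $n$ with $|X_n-M|>(0.6-1/3)|M|>|M|/4$. Finally $X_1=0$, so $\mathrm{It}(1/4)\ge\max\{1,N_{\rm low}-L\}\ge N_{\rm low}/(L+1)$. ∎

## 5. Random and regular sampling

In the *Gaussian model*, $r\ge1$ and $p\in(0,1)$ are fixed and $M=M_1M_2^{\rm T}/d$, where $M_1,M_2\in\mathbb R^{d\times r}$ have independent standard normal entries. Each entry of $M$ is observed independently with probability $p$. These are the test matrices of [16], normalized by $d$. Step sizes $(\tau,\beta)$ for $M$ correspond to $(d\tau,\beta/d)$ for $M_1M_2^{\rm T}$. In this model, limits are in probability as $d\to\infty$.

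**Lemma 5.1.** In the Gaussian model, $\sigma_1,\sigma_r\to1$, and $\|\mathcal A-pI\|$, $\|(P-p)Q\|$ and $\|(P-p)M\|$ tend to zero. Uniformly over $A\in\mathcal F$ with $|A|=1$,

$$d\,|P_{\mathcal N}PA|^2\to2p(1-p)(r+2). \tag{15}$$

Moreover, $d\,|P_{\mathcal F}(P-p)M|$ is bounded in probability.

**Proof.** We have $M_i^{\rm T}M_i/d\to I$, which gives the limits of the singular values. Let $u_i,v_j$ be the rows of $U,V$, and let $\mu$ be the largest of their squared norms. Up to an orthogonal factor, $U=M_1(M_1^{\rm T}M_1)^{-1/2}$, and similarly for $V$. Gaussian tail bounds and the law of large numbers give

$$\mu=O(\log d/d),\qquad d\sum_i|u_i|^2u_iu_i^{\rm T}\to(r+2)I,\qquad d\sum_j|v_j|^2v_jv_j^{\rm T}\to(r+2)I .$$

Condition on $M$. We use Theorems 4.1 and 6.3 of [4]. They state that, for an absolute constant $C$ and any fixed matrix $B$,

$$\|\mathcal A-pI\|\le C\sqrt{p\mu\log d},\qquad\|(P-p)B\|\le C\sqrt{pd\log d}\,\max_{i,j}|B_{ij}|$$

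with probability $1-O(d^{-3})$, provided that $\mu\log d/p$ and $\log d/(pd)$ are sufficiently small. The entries of $Q$ and $M$ are $O(\mu)$, so the three norms tend to zero.

Fix $A=UKV^{\rm T}\in\mathcal F$ with $|K|=1$, and let $E=(P-p)A$. Then

$$\mathbb E|EV|^2=p(1-p)\sum_j|Kv_j|^2|v_j|^2=\frac{p(1-p)(r+2)+o(1)}d .$$

The rows of $EV$ are independent. Each is a sum of $d$ independent centered vectors of norm at most $\mu^{3/2}$. Hence $\operatorname{Var}|EV|^2\le3d^3\mu^6=o(d^{-2})$. The same estimates hold for $U^{\rm T}E$. Also,

$$\mathbb E|U^{\rm T}EV|^2\le\sum_i|u_i|^4\sum_j|v_j|^4=O(d^{-2}).$$

Since $|P_{\mathcal F}E|\le|U^{\rm T}EV|$, the choice $A=M/|M|$ proves the last assertion. Finally,

$$|P_{\mathcal N}PA|^2=|EV|^2+|U^{\rm T}E|^2-|U^{\rm T}EV|^2-|P_{\mathcal F}E|^2,$$

which gives (15) for each fixed $K$. Both sides are quadratic forms on a space of fixed dimension, so the convergence is uniform. ∎

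**Theorem 5.1.** In the Gaussian model, fix the ratio $\tau/\beta<p/100$. There is $h_0>0$, depending only on $r$, $p$ and this ratio, with the following property. For fixed step sizes with $\sqrt{\beta\tau}\le h_0$ and any $\delta>0$, there are $c,C>0$ such that, for all large $d$, with probability at least $1-\delta$, Algorithm 1 with the zero start satisfies

$$c\min\{\psi,d\}\le\mathrm{It}(\varepsilon)\le C\varepsilon^{-1}\min\{\psi,d\}$$

simultaneously for all $\psi\in[3/2,\infty]$ and $0<\varepsilon\le1/4$.

**Proof.** By Lemmas 5.1 and 2.1(b), conditions (A1)–(A3) hold with probability tending to one, with $\Lambda$ depending only on $r$, $p$ and $\tau/\beta$. For the right side of (A3), note that $|M|/|\bar S|\to\sqrt p$.

Lemma 5.1 also shows that $d\nu_-^2$ tends to a positive constant and that $d\nu_+^2$ is bounded in probability. Apply Theorems 4.1 and 4.2, whose hypotheses do not involve $\psi$. ∎

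Near the solution the same law appears without small steps, and with explicit constants. Consider the map $(Z_n,Y_{n-1})\mapsto(Z_{n+1},Y_n)$ at its fixed point $(M,-\bar S)$, where $\bar S=P\mathcal A^{-1}Q$. Its Jacobian has the eigenvalue $1$ because the multiplier is not unique. Let $\varrho$ be the largest modulus of the other eigenvalues.

**Theorem 5.2.** In the Gaussian model, fix any $\tau,\beta>0$ with $\beta\tau p<4$. Let $\psi=\psi_d\to\infty$, where the value $\infty$ is allowed. Then, in probability,

$$1-\varrho=(1+o(1))\Big(\frac{\beta\tau p}{2\psi}+\frac{\beta(1-p)(r+2)}d\Big).$$

**Proof.** *Step 1: the Jacobian.* The matrix $D_\tau(B)$ is the upper right block of the scalar soft-thresholding function applied to $\begin{pmatrix}0&B\\B^{\rm T}&0\end{pmatrix}$. At $B=M+\tau\bar S$ this symmetric matrix has eigenvalues $\pm(\sigma_i+\tau)$, and its other eigenvalues are $o(1)$ by Lemma 2.1(b). So $D_\tau$ is differentiable there.

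By the Daleckii–Krein formula [2, Theorem V.3.3], the derivative multiplies entries in the eigenbasis by divided differences of the scalar function. These equal $1$ within the top group or the bottom group of eigenvalues, $0$ within the middle group, and $(1+\tau)^{-1}+o(1)$ between different groups. Hence the derivative vanishes on $\mathcal T^\perp$, and on $\mathcal T$ it is

$$\mathcal J=I_{\mathcal F}\oplus\big((1+\tau)^{-1}I_{\mathcal N}+o(1)\big),$$

with the error measured in operator norm.

On perturbations of $(Z,Y)$ with zero $\mathcal T$-components, the Jacobian has only the eigenvalues $s$ and $1$. The $\mathcal T$-components evolve by

$$x=\mathcal J(z-\tau y),\qquad z'=sz+ax,\qquad y'=y+\beta\mathcal Ax. \tag{16}$$

*Step 2: locating the eigenvalues.* Put $\kappa=\beta\tau$. Up to $o(1)$ in norm, (16) is an orthogonal direct sum of copies of two fixed $2\times2$ matrices. Their characteristic polynomials are

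$$\lambda^2-(1+j-\kappa pj)\lambda+j,\qquad j\in\{1,(1+\tau)^{-1}\}.$$

For $j=1$ the roots are $e^{\pm i\theta}$, where $2-2\cos\theta=\kappa p$ and $0<\theta<\pi$. For the other value, both roots lie strictly inside the unit disk.

Away from these roots, the resolvent of the direct sum is bounded uniformly in $d$. So every eigenvalue of (16) is within $o(1)$ of one of them. By continuity of the spectrum, some eigenvalue is within $o(1)$ of $e^{i\theta}$. By conjugation it suffices to compute the modulus of each such eigenvalue $\lambda$.

*Step 3: the modulus.* Eliminating $z$ and $y$ from the eigenvalue equation gives a nonzero complex $x$ with

$$\Big[\frac{(\lambda-1)^2}{\lambda-s}I+(\lambda-1)(\mathcal J^{-1}-I)+\kappa\mathcal A\Big]x=0 .$$

The $\mathcal N$-block of this operator is $\tau(\lambda-1)I+o(1)$, which is invertible. Hence $x_{\mathcal F}=P_{\mathcal F}x\neq0$, and we normalize $|x_{\mathcal F}|=1$. Solve for $P_{\mathcal N}x$, pair the remaining equation with $x_{\mathcal F}$, and use (15). With $\nu^2=2p(1-p)(r+2)/d$, this yields

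$$\frac{(\lambda-1)^2}{\lambda-s}+\kappa\langle x_{\mathcal F},\mathcal Ax_{\mathcal F}\rangle-\frac{\kappa^2\nu^2(1+o(1))}{\tau(\lambda-1)}=0 .$$

The middle term is real. The first term equals $\lambda-2+\lambda^{-1}-s\kappa pe^{-i\theta}(1+o(1))$, and

$$\operatorname{Im}(\lambda-1)^{-1}=-\frac{\sin\theta}{\kappa p}+o(1).$$

Taking imaginary parts and dividing by $\sin\theta$, we obtain

$$2(1-|\lambda|)=(1+o(1))\big(s\kappa p+\beta\nu^2/p\big),$$

which is the assertion. ∎

In rank one, $\nu_-$ and $\nu_+$ can be made to coincide, and the law has a combinatorial form.

**Corollary 5.1.** Let $M_{ij}=\pm1/d$ be $d\times d$ matrices of rank one. Let $J_\Omega$ be the indicator matrix of $\Omega$, with row sums $k_i$, column sums $l_j$ and density $p\ge p_0>0$. Assume that all $k_i,l_j\ge3pd/4$ and that $\|J_\Omega-p\mathbf 1\mathbf 1^{\rm T}\|=o(d)$. Put

$$\nu^2=d^{-3}\Big(\sum_i(k_i-pd)^2+\sum_j(l_j-pd)^2\Big).$$

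Fix $\tau/\beta<p_0/100$ and then a sufficiently small $\beta\tau$. For large $d$, all $\psi\in[3/2,\infty]$ and $0<\varepsilon\le1/4$, the zero start gives

$$c\min\{\psi,\nu^{-2}\}\le\mathrm{It}(\varepsilon)\le C\varepsilon^{-1}\min\{\psi,\nu^{-2}\},$$

where $c,C>0$ depend only on $p_0,\tau,\beta$.

**Proof.** After changing the signs of rows and columns, all entries of $M$ equal $1/d$. An element of $\mathcal T$ has the form $A_{ij}=(f_i+g_j)/\sqrt d$ with $\sum_jg_j=0$, and $|A|^2=|f|^2+|g|^2$. Then

$$d\,|PA|^2=\sum_ik_if_i^2+\sum_jl_jg_j^2+2f^{\rm T}(J_\Omega-p\mathbf 1\mathbf 1^{\rm T})g\ge\big(\tfrac34p-o(1)\big)d\,|A|^2,$$

which gives (A1). Since $Q=M$ and $\|(P-p)M\|\to0$, Lemma 2.1(b) gives (A2) and (A3).

Finally, $\mathcal F$ is spanned by $M$, and $\langle M,(P-p)M\rangle=0$. Computing $(P-p)M\,V$ and $U^{\rm T}(P-p)M$ shows that $\nu_-=\nu_+=\nu$. Apply Theorems 4.1 and 4.2. ∎

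For example, let $J_\Omega$ be the adjacency matrix of a Paley graph. Then $\nu=0$, so the count has order $\psi$ without any saturation. Observing a single extra entry gives $\nu^2=2(d-1)/d^4$, and the count has order $\min\{\psi,d^3\}$.

## 6. Conclusion

At fixed rank, sampling ratio and accuracy, and with small step sizes of suitable ratio, IADMM needs an order of $\min\{\psi,d\}$ iterations on Gaussian matrices. The convex combination therefore removes a factor of the dimension. On dense expander designs in rank one, the saving grows as the design becomes more regular.

The global theorems do not cover the step sizes used in the experiments of [16], or a nonzero proximal matrix. For larger steps we have proved only the linearized statement of Theorem 5.2. We also do not know whether the factor $\varepsilon^{-1}$ in Theorem 5.1 can be replaced by $\log(1/\varepsilon)$.

## References

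[1] Arrow K J, Hurwicz L, Uzawa H, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[2] Bhatia R, *Matrix Analysis*, Springer, 1997.

[3] Cai J F, Candès E J, Shen Z, A singular value thresholding algorithm for matrix completion, *SIAM Journal on Optimization*, **20**, 2010, 1956-1982.

[4] Candès E J, Recht B, Exact matrix completion via convex optimization, *Foundations of Computational Mathematics*, **9**, 2009, 717-772.

[5] Chang X, Yang J, A golden ratio primal-dual algorithm for structured convex optimization, *Journal of Scientific Computing*, **87**, 2021.

[6] Chang X, Yang J, GRPDA revisited: relaxed condition and connection to Chambolle-Pock's primal-dual algorithm, *Journal of Scientific Computing*, **93**, 2022.

[7] Chen C, He B, Yuan X, Matrix completion via an alternating direction method, *IMA Journal of Numerical Analysis*, **32**, 2012, 227-245.

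[8] Chen H, Gu G, Yang J, A golden ratio proximal alternating direction method of multipliers for separable convex optimization, *Journal of Global Optimization*, **87**, 2023, 581-602.

[9] Ding L, Lu H, Yang J, On the local linear convergence of operator splitting methods for conic programming, *arXiv:2608.16054*, 2026.

[10] He B, Xu S, Yuan X, On convergence of the Arrow-Hurwicz method for saddle point problems, *Journal of Mathematical Imaging and Vision*, **64**, 2022, 662-671.

[11] He B, You Y, Yuan X, On the convergence of primal-dual hybrid gradient algorithm, *SIAM Journal on Imaging Sciences*, **7**, 2014, 2526-2537.

[12] Lessard L, Recht B, Packard A, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM Journal on Optimization*, **26**, 2016, 57-95.

[13] Malitsky Y, Golden ratio algorithms for variational inequalities, *Mathematical Programming*, **184**, 2020, 383-410.

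[14] Nan T, Iyengar G, Kroer C, Das Gupta S, AltGDA achieves global O(1/T) ergodic convergence in matrix games, *arXiv:2609.32995*, 2026.

[15] Wang G, Chizat L, Local convergence of gradient methods for min-max games: partial curvature generically suffices, *arXiv:2305.17275*, 2023.

[16] Yan X, Zhang N, Li H, An improved alternating direction method of multipliers for matrix completion, *Foundations of Computing and Decision Sciences*, **49**, 1, 2024, DOI 10.2478/fcds-2024-0004.

[17] Zames G, Falb P L, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM Journal on Control*, **6**, 1968, 89-108.

[18] Zhou Z, So A M-C, A unified approach to error bounds for structured convex optimization problems, *Mathematical Programming*, **165**, 2017, 689-728.
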